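# THE EXACT RATE OF POINTWISE STRONG APPROXIMATION OF RECURSIVE KERNEL DENSITY ESTIMATORS BY ESTIMATORS FROM INDEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_j\}$ be a stationary sequence with density $f$. Let $f_n(x)$ be the Wolverton–Wagner or Wegman–Davies recursive estimator at a fixed point $x$, with bandwidth $b_n=b_1n^{-\nu}$, $0<\nu<1$, and a compactly supported kernel of bounded variation. We determine how closely the whole trajectory $\{f_n(x)\}$ can be followed, almost surely, by the same estimator computed from an i.i.d. sequence. We assume that, near $x$, $f$ is bounded away from zero and the conditional densities given the past are bounded and satisfy a summability condition. For $\nu>1/5$ the error can be made $O(1/(nb_n))$, the weight of one observation. For $\nu<1/5$ a regularly varying rate $\varepsilon_n$ is attainable if
$$\sum_n \frac{b_n^3}{(n\varepsilon_n)^2}<\infty .$$
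Both the threshold $1/5$ and this series test are sharp for every such sequence that is strongly mixing at a suitable polynomial rate and has a regular, nonzero long-run covariance at $x$. The proof shows that the observations near $x$ are eventually those of an i.i.d. sequence with their times of arrival moved, and finds how far they must be moved.

*2020 Mathematics Subject Classification.* 62G07, 60F15, 62G20.

*Key words and phrases.* Recursive kernel estimator, strong approximation, mixing, coupling, series test.

## 1. Introduction

Kernel smoothing is the standard way to estimate the marginal density $f$ of a stationary sequence $\{X_j\}$. For data that arrive one at a time, it is convenient to use the recursive estimators
$$f_n(x)=\frac1{nb_n}\sum_{j=1}^n\Big(\frac{b_n}{b_j}\Big)^{a}K\Big(\frac{x-X_j}{b_j}\Big),\qquad a\in\{1/2,\,1\}.\tag{1.1}$$
The case $a=1$ is due to Wolverton and Wagner [16], and the case $a=1/2$ to Wegman and Davies [15]. Masry [11] proved asymptotic normality under weak dependence. Liu and Niu [10] obtained Berry–Esseen bounds for both estimators under strong mixing.

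The limit laws in these results are the same as for independent data, a phenomenon known as whitening by windowing (Hart [8]). A recursive estimator is meant to be read after every observation, so one would like to know how far the phenomenon extends to its whole trajectory. Let $f_n^Y(x)$ be the estimator (1.1) computed from an i.i.d. sequence $\{Y_j\}$ with density $f$. How small can
$$\Delta_n=|f_n(x)-f_n^Y(x)|$$
be made, almost surely and for all $n$ at once, by a joint construction of the two sequences?

The closest earlier result is due to Neumann [13]. For a given $n$, he coupled a weakly dependent sample with an i.i.d. sample so that, with high probability, the two differ in $O((\sqrt n\,b+1)\log n)$ points in every interval of length $b$. De Bernardini, Gallesco and Popov [2] compared the two unordered samples in total variation, for each $n$, for Markov chains whose transition density is uniformly close to the stationary density. A different line of work approximates dependent partial sums by Gaussian ones; see Berkes, Liu and Wu [1] and Ge and Liu [3]. There the Gaussian variance includes the serial covariances, whereas in our problem the approximating law is prescribed and has the wrong variance. For the use of strong approximation in inference from data streams, see Musta and Patilea [12].

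We answer the question for $b_n=b_1n^{-\nu}$ under the assumptions (A1)–(A4) of Section 2. The rate $\Delta_n=O(1/(nb_n))$ is attainable if and only if $\nu>1/5$. For $\nu<1/5$, the rate
$$\Delta_n=O\Big(\frac{b_n^2}{\sqrt{nb_n}}(\log n)^s\Big)$$
is attainable if and only if $s>1/2$. When $\nu>1/5$, the two samples differ in a bounded number of points in the window around $x$. At $\nu=1/5$ they differ in $O(\log n)$ points, where the bound of [13] is $O(n^{3/10}\log n)$. Our coupling serves all $n$ simultaneously but is tied to the point $x$, while that of [13] is uniform in the location. The range $\nu>1/5$ is the undersmoothing range $nb_n^5\to0$ of [10, Corollary 2.2], although bias plays no part here.

The proof embeds the observations in a Poisson process, as in [13] and in the soft local time method of Popov and Teixeira [14]. Two further steps give the sharp rate. First, we embed the data after erasing the values that fall outside the window. In the resulting filtration, the martingale in Gordin's decomposition [5] has variance only $O(b_n)$ per step. Second, we use feedback to keep the two sequences together. This distorts the law of the approximating sequence, but only by a finite relative entropy, so the distortion can be removed by changing finitely many terms. Paying for feedback by a change of measure is an idea from asymptotic coupling; see Hairer, Mattingly and Scheutzow [6]. The energy needed to stay near a Brownian path was studied by Lifshits and Setterqvist [9].

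We use the mixing coefficients
$$\alpha(k)=\sup_{A,B}|P(A\cap B)-P(A)P(B)|,\qquad \beta(k)=E\sup_B|P(B\mid X_j,\,j\le0)-P(B)|,$$
where $A\in\sigma(X_j,\,j\le0)$ and $B\in\sigma(X_j,\,j\ge k)$.

Section 2 contains the assumptions and results. Section 3 gives the construction, states five lemmas and derives the results from them. The lemmas are proved in the Appendix (Section 4).

## 2. Main results

The letter $C$ denotes finite positive constants that may differ between occurrences. The sequence $\{X_j\}_{j\in\mathbb Z}$ is strictly stationary and adapted to a stationary filtration $\{\mathcal F_j\}$, for instance its own past or that of its innovations. We fix a bounded open interval $U\ni x$ and write $\mu(dy)=f(y)\,dy$.

- **(A1)** The density $f$ is bounded away from $0$ and $\infty$ on $U$. On $U$, the conditional law of $X_j$ given $\mathcal F_{j-1}$ is $\rho_j(y)\mu(dy)$, where $\rho_j\le\kappa$ for a constant $\kappa\ge1$. We take stationary, jointly measurable versions with $E\rho_j(y)=1$.
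- **(A2)** Put $\Lambda_j(y)=\sum_{k\ge1}|E(\rho_{j+k}(y)\mid\mathcal F_j)-1|$. For some $p>5$, all $y\in U$ and all Borel sets $B\subset U$,
$$E\Lambda_0(y)^p\le C,\qquad E\big[\Lambda_0(y)^p\,1(X_0\in B)\big]\le C\mu(B).$$
- **(A3)** $\alpha(k)=O(k^{-\tau})$ for some $\tau>6$. Let $f(y,z,k)$ be the density of $(X_0,X_k)$ on $U^2$, and put $\gamma_k(y,z)=f(y,z,k)-f(y)f(z)$. Each $\gamma_k$ is continuous at $(x,x)$, $\sum_k\sup_{U^2}|\gamma_k|<\infty$, and $\gamma:=\sum_{k\ge1}\gamma_k(x,x)\ne0$.
- **(A4)** $K$ has bounded variation, vanishes outside $[-c,c]$ and has integral $1$. The bandwidth is $b_n=b_1n^{-\nu}$ with $0<\nu<1$.

Assumption (A3) is used only for the lower bounds. Dependence conditions on conditional densities, in the spirit of (A2), are used by Wu, Huang and Huang [17].

*Remark 2.1.* The following examples satisfy (A1) and (A2) whenever $f$ is bounded away from zero on $U$.

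(i) Let $\{X_j\}$ be a Markov chain with transition density bounded on $\mathbb R\times U$. Suppose that $\|P^k(z,\cdot)-\mu\|_{TV}\le V(z)r^k$, where $r<1$ and $V\ge1$ is $\mu$-integrable and bounded on $U$. The $k$th term of $\Lambda_0(y)$ is at most $C\min\{1,V(X_0)r^k\}$. Thus $\Lambda_0(y)\le C(1+\log V(X_0))$, and (A2) holds for every $p$.

The standard Gaussian AR(1) sequence with correlation $r\in(0,1)$ also satisfies (A3) at every $x$, since
$$\gamma_k(x,x)=f(x)^2\big\{(1-r^{2k})^{-1/2}\exp\big(x^2r^k/(1+r^k)\big)-1\big\}>0 .$$

(ii) Let $X_j=\epsilon_j+\sum_{k\ge1}a_k\epsilon_{j-k}$ with $\sum k|a_k|<\infty$, where the i.i.d. innovations lie in $L^p$, $p>5$, and have a bounded Lipschitz density. Then $\Lambda_0(y)\le C|X_0|+\Lambda'$ for an $\mathcal F_{-1}$-measurable $\Lambda'\in L^p$. Together with (A1), this gives (A2).

A *companion* of $\{X_j\}$ is an i.i.d. sequence $\{Y_j\}_{j\ge1}$ with density $f$, defined on an extension of the probability space. Put $W_j=[x-cb_j,x+cb_j]$. For a positive sequence $d=\{d_j\}$, let $\mathcal L(d)$ be the event that, for all large $j$,
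$$\begin{aligned}X_j\in W_j\ &\Longrightarrow\ X_j=Y_i\ \text{ for some } i \text{ with } |i-j|\le d_j,\\ Y_j\in W_j\ &\Longrightarrow\ Y_j=X_i\ \text{ for some } i \text{ with } |i-j|\le d_j.\end{aligned}$$

**Theorem 2.1.** *Suppose that* (A1), (A2) *and* (A4) *hold. Let $d_n>0$ be regularly varying with index $\lambda\in(0,1)$.*

(a) *If $\lambda>(1-\nu)/(p-1)$ and*
$$\sum_n b_n^3/d_n^2<\infty,\tag{2.1}$$
*then $P(\mathcal L(Cd))=1$ for some companion and some constant $C$.*

(b) *If* (A3) *holds and the series in* (2.1) *diverges, then $P(\mathcal L(Cd))=0$ for every companion and every $C$.*

Let $M_n$ be the number of points of $W_n$ that belong to exactly one of the sets $\{X_1,\dots,X_n\}$ and $\{Y_1,\dots,Y_n\}$.

**Theorem 2.2.** *Suppose that* (A1), (A2) *and* (A4) *hold. Let $\varepsilon_n>0$ be regularly varying.*

(a) *If $\nu>1/5$, some companion satisfies $M_n=O(1)$ and $\Delta_n=O(1/(nb_n))$ a.s. If $\nu=1/5$, both bounds hold with an additional factor $\log n$.*

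(b) *If $\nu<1/5$ and*
$$\sum_n b_n^3/(n\varepsilon_n)^2<\infty,\tag{2.2}$$
*then some companion satisfies $M_n=O(nb_n\varepsilon_n)$ and $\Delta_n=O(\varepsilon_n)$ a.s.*

(c) *If* (A3) *holds, $\nu\le1/5$ and the series in* (2.2) *diverges, then $\limsup_n\Delta_n/\varepsilon_n=\infty$ a.s. for every companion.*

*The companions in* (a) *and* (b) *do not depend on $a$, and depend on $K$ only through $c$.*

**Corollary 2.1.** *Suppose that* (A1)–(A4) *hold. The almost sure rate $\Delta_n=O(1/(nb_n))$ is attainable if and only if $\nu>1/5$. For $\nu<1/5$, the almost sure rate $\Delta_n=O(b_n^2(nb_n)^{-1/2}(\log n)^s)$ is attainable if and only if $s>1/2$.*

Assumption (A2) can be replaced by a mixing rate, with a loss in the exponent that vanishes as the rate improves. We do not claim that this loss is the smallest possible.

**Theorem 2.3.** *Suppose that* (A1) *and* (A4) *hold and that $\beta(k)=O(k^{-\tau})$ for some $\tau>1$. If $d_n=n^\lambda$ and*
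$$\max\Big\{\frac1\tau,\ \frac{1-3\nu}2+\frac2\tau\Big\}<\lambda<\frac{1+\nu}2,$$
*then $P(\mathcal L(Cd))=1$ for some companion and some $C$. If $\nu>(1+4/\tau)/5$, some companion satisfies $M_n=O(1)$ and $\Delta_n=O(1/(nb_n))$ a.s. In particular, under geometric $\beta$-mixing this holds for every $\nu>1/5$.*

*Remark 2.2.* In Theorem 2.3, (A1) cannot be replaced by the bound on bivariate densities used in [10]. Let $\epsilon_j$ be i.i.d. uniform on $[-1/2,1/2)$. According to independent fair coins, let $X_j$ be either $\epsilon_j$ or $\epsilon_{j-1}+\epsilon_{j-2}$ modulo $1$. This sequence is $2$-dependent and pairwise independent.

Take $x=0$ and $\nu\le1/2$. By the second Borel–Cantelli lemma, infinitely often $X_j=X_{j-1}+X_{j-2}$ with three distinct values in $W_j$. Almost surely no three distinct values of a companion satisfy such a relation. Hence $P(\mathcal L(d))=0$ for every $d$.

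## 3. Proofs of main results

Assumptions (A1) and (A4) are in force throughout. Put $B_j=[x-2cb_j,x+2cb_j]$. Choose $j_0$ with $B_{j_0}\subset U$ and $\kappa\mu(B_{j_0})\le1/2$, and redefine $B_j=B_{j_0}$ for $j<j_0$. The sets $B_j$ decrease, and $\mu(B_j)\le Cb_j$.

Let $\xi_j=X_j$ if $X_j\in B_j$, and let $\xi_j$ be an extra symbol $*$ otherwise. Put $\mathcal G_j=\sigma(\xi_1,\dots,\xi_j)$, which is trivial for $j\le0$, and
$$q_j(y)=1_{B_j}(y)\,E(\rho_j(y)\mid\mathcal G_{j-1}),\qquad \pi_j=\int q_j\,d\mu\le\min\{1/2,Cb_j\}.$$
We regard $q_j$ as a measurable function of $(\xi_1,\dots,\xi_{j-1},y)$ with values in $[0,\kappa]$.

*The embedding.* Let $\eta$ be a Poisson process on $(0,\infty)\times U$ with intensity $dt\,\mu(dy)$. We generate a copy of $\{\xi_j\}$ by raising a curve through $\eta$. Start with $T_0\equiv0$. At step $j$, compute $q_j$ from the values already generated and put
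$$s_j=-\pi_j^{-1}\log(1-\pi_j)\in[1,1+\pi_j],$$
with $s_j=1$ if $\pi_j=0$. Increase $s$ from $0$ until the region
$$\{(t,y):T_{j-1}(y)<t\le T_{j-1}(y)+sq_j(y)\}$$
contains a point of $\eta$, or until $s=s_j$. Call the final value $\sigma_j$, and put $T_j=T_{j-1}+\sigma_jq_j$. If a point $(t,y)$ was hit, set $\xi_j=y$. Otherwise set $\xi_j=*$. Let $\mathcal H_j=\sigma(\xi_i,\sigma_i:i\le j)$.

Given $\mathcal H_{j-1}$, the points are met in the parameter $s$ as a Poisson process of rate $\pi_j$ with independent marks of law $q_j\mu/\pi_j$, and $\sigma_j$ is a stopping time. Induction and the strong Markov property give the following fact, as in [14].

**(P)** Given $\mathcal H_j$, the points of $\eta$ strictly above $T_j$ form a Poisson process with intensity $dt\,\mu(dy)$. The other points are exactly those hit at steps $1,\dots,j$.

The conditional probability of a hit at step $j$ is $1-e^{-\pi_js_j}=\pi_j$. Thus the generated sequence has the law of $\{\xi_j\}$. Since $\sigma_j$ is an exponential variable of rate $\pi_j$ truncated at $s_j$,
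$$|\sigma_j-1|\le1,\qquad E(\sigma_j\mid\mathcal H_{j-1})=1,\qquad E((\sigma_j-1)^2\mid\mathcal H_{j-1})\le2\pi_j.\tag{3.1}$$

*The feedback.* Let $d_j$ be regularly varying with index $\lambda\in(0,(1+\nu)/2)$. Replacing it by $\sum_{i\le j}d_i/i\sim d_j/\lambda$ if necessary, we may assume that it increases, that $d_0=0$, and that $d_j-d_{j-1}=O(d_j/j)$. Let $v_j$ be a decreasing, regularly varying sequence of negative index, to be chosen later.

Put $\Psi(z)=\exp\{1/(1-z)\}$ for $0\le z<1$ and $\Psi(z)=\infty$ for $z\ge1$. Starting from $D_0=S_0=0$, define the following functions of $y$:
$$\begin{aligned}A_j&=T_j-j, & u_j&=\operatorname{sgn}(D_{j-1})\min\big\{\tfrac12,\ v_j\Psi(|D_{j-1}|/d_j)\big\},\\ D_j&=A_j-\sum_{i\le j}u_i,\qquad & S_j&=j+\sum_{i\le j}u_i+2d_j .\end{aligned}$$
The curve $S_j$ is $\mathcal H_{j-1}$-measurable, and
$$\tfrac12\le S_j-S_{j-1}\le C,\qquad S_j-T_j=2d_j-D_j.\tag{3.2}$$
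It moves at nearly unit speed and is steered so as to stay slightly ahead of $T_j$. The cost of steering and the fluctuations of $T_j$ are measured by
$$\mathcal E_j=\int_{B_j}Eu_j(y)^2\,\mu(dy),$$
$$\Phi_j(\delta,w)=\int_{B_j}P\big(|A_j(y)-A_{j-r}(y)|\ge\delta+wr\ \text{ for some }1\le r\le j\big)\,\mu(dy).$$

The next five lemmas are proved in Section 4.

**Lemma 3.1.** *Let $j\ge2$, $\delta\ge1$ and $0<w\le1$.*

(a) *Under* (A2),
$$\Phi_j(\delta,w)\le Cb_j\Big\{\Big(\frac{b_j}{w\delta}\Big)^{p/2}+\frac{\delta^{1-p}}w\Big\}.$$

(b) *Without* (A2), *for every $p>2$ and every integer $1\le L\le j/2$,*
$$\Phi_j(\delta,w)\le C_pb_j\Big\{\Big(\frac{L^2b_j}{w\delta}\Big)^{p/2}+\Big(\frac L\delta\Big)^p\Big\}+\frac{C\beta(L)\log j}{w}.$$

**Lemma 3.2.** *For all large $j$,*
$$\mathcal E_j\le Cb_jv_j^2+C\sum_{k\ge1:\ v_je^k\le1/2}(v_je^k)^2\,\Phi_{j-1}\Big(\frac{d_j}{4k^2},\,v_je^k\Big).$$
*In this sum $k=O(\log j)$ and $d_j/(4k^2)\ge1$.*

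**Lemma 3.3.** *Suppose that $\sum_j\mathcal E_j<\infty$. Then $\{X_j\}$ can be coupled with a sequence of independent Poisson processes $\Pi_j$ on $B_j$, of intensity $\mu$, so that almost surely:*

(i) *for all large $j$, if $X_j\in B_j$, then $X_j\in\Pi_i$ for some $i\in[j-7d_j,j]$;*

(ii) *for all large $i$, every point of $\Pi_i\cap B_{2i}$ equals $X_j$ for some $j\in[i,i+8d_i]$.*

**Lemma 3.4.** *Let $d_n$ be regularly varying with index $\lambda\in(0,1)$, and let a companion satisfy $P(\mathcal L(C_0d))=1$. Then almost surely*
$$M_n+nb_n\Delta_n=\begin{cases}O(1),&\lambda<\nu,\\ O(b_nd_n+\log n),&\lambda\ge\nu.\end{cases}$$

For the lower bounds we use blocks. Let $d_n$ be regularly varying with positive index, with $\sum b_n^3/d_n^2=\infty$. Fix $\Theta\ge1$ and a large integer $n_1$, and put
$$R_m=\lceil\Theta d_{n_m}^2/b_{n_m}\rceil,\quad n_{m+1}=n_m+R_m,\quad I_m=(n_m,n_{m+1}],\quad h_m=b_{n_{m+1}}.$$
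For $j\in I_m$, use one of the two families
$$\text{(I)}\quad g_j(y)=\frac{1(|y-x|\le ch_m)}{2c},\qquad\quad\text{(II)}\quad g_j(y)=\Big(\frac{h_m}{b_j}\Big)^aK\Big(\frac{x-y}{b_j}\Big).$$
Set
$$Z_m=(R_mh_m)^{-1/2}\sum_{j\in I_m}\{g_j(X_j)-Eg_j(X_j)\},$$
and define $Z_m'$ in the same way from a companion.

**Lemma 3.5.** *Suppose that* (A2) *and* (A3) *hold. Then $n_{m+1}/n_m\to1$, $\sum h_m^2=\infty$, and $\limsup_m E(Z_m')^2\le C$ with $C$ independent of $\Theta$. For every companion,*
$$\frac{\sum_{m\le l}h_m\{Z_m^2-(Z_m')^2\}}{\sum_{m\le l}h_m^2}\longrightarrow2\gamma\quad\text{in probability as } l\to\infty.$$

*Proof of Theorem 2.1.* (a) If $\lambda>1/2$, replace $d_n$ by the eventually smaller sequence $n^{1/2}$, which satisfies the hypotheses. So we may assume $\lambda\le1/2$, and the construction above applies. Take $v_j=b_j/d_j$. Lemmas 3.1(a) and 3.2 give
$$\begin{aligned}\mathcal E_j&\le Cb_jv_j^2\Big\{1+\sum_{k\ge1}e^{2k}(k^2e^{-k})^{p/2}\Big\}+Cb_j\sum_{k\ge1:\ v_je^k\le1/2}v_je^k\Big(\frac{d_j}{k^2}\Big)^{1-p}\\&\le C\,\frac{b_j^3}{d_j^2}+Cb_jd_j^{1-p}(\log j)^{2p},\end{aligned}$$
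because $p>4$. The first term is summable by (2.1). The second is summable because $\nu+\lambda(p-1)>1$. Hence Lemma 3.3 applies to $\{X_j\}$.

It also applies to an i.i.d. sequence $\{Y_j\}$ with density $f$, for which $\rho_j\equiv1$ and $\Lambda_j\equiv0$. Join the two couplings by making $\{X_j\}$ and $\{Y_j\}$ conditionally independent given $\{\Pi_j\}$.

For large $j$ we have $W_j\subset B_{2j}\subset B_j$. If $X_j\in W_j$, then (i) gives $X_j\in\Pi_i$ for some $i\in[j-7d_j,j]$. Since $B_{2j}\subset B_{2i}$, property (ii) for $\{Y_j\}$ gives $X_j=Y_l$ for some $l\in[i,i+8d_i]$. Thus $|l-j|\le8d_j$. The same argument applies with the sequences interchanged.

(b) We first record a consequence of Lemma 3.5. Let $\Omega_0$ be an event. Suppose that for every $\Theta\ge1$ there are bounded variables $\Xi_m\ge0$ such that
$$|Z_m-Z_m'|\le\Xi_m\ \text{ eventually on }\Omega_0,\qquad \limsup_m\frac{E[\Xi_m(2|Z_m'|+\Xi_m)]}{h_m}\le\frac C{\sqrt\Theta},\tag{3.3}$$
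with $C$ independent of $\Theta$. Then $P(\Omega_0)=0$.

Indeed, take a subsequence of $l$ along which the convergence in Lemma 3.5 is almost sure. Along it, almost surely on $\Omega_0$,
$$2|\gamma|\le\liminf_l\frac{\sum_{m\le l}h_m\Xi_m(2|Z_m'|+\Xi_m)}{\sum_{m\le l}h_m^2}.$$
Fatou's lemma gives $2|\gamma|P(\Omega_0)\le C/\sqrt\Theta$, and we let $\Theta\to\infty$.

Now take $\Omega_0=\mathcal L(C_0d)$ and the family (I). Let $Q_m$ count the indices $i$ within distance $2C_0d_{n_m}$ of $n_m$ or $n_{m+1}$ for which $|Y_i-x|\le ch_m$. By (A1), neither sequence repeats a value in $U$, almost surely. On $\Omega_0$ and for large $m$, a value counted in only one of $Z_m$ and $Z_m'$ has been moved across an endpoint of $I_m$. So the first part of (3.3) holds with
$$\Xi_m=Q_m/(2c\sqrt{R_mh_m}).$$

The variable $Q_m$ is binomial with mean at most $Ch_md_{n_m}$, and $R_mh_m\sim\Theta d_{n_m}^2\to\infty$. Hence $E\Xi_m^2\le Ch_m/\Theta$ for large $m$. Changing one $Y_i$ changes $Z_m'$ by $o(1)$, so independence gives $E(|Z_m'|\mid Y_i)\le C$. Therefore $E[Q_m|Z_m'|]\le Ch_md_{n_m}$, and $E[\Xi_m|Z_m'|]\le Ch_m/\sqrt\Theta$. This proves (3.3). □

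*Proof of Theorem 2.2.* (a) If $\nu>1/5$, choose $\lambda$ with
$$\max\{(1-3\nu)/2,\ (1-\nu)/4\}<\lambda<\nu,$$
and take $d_n=n^\lambda$. If $\nu=1/5$, take $d_n=n^{1/5}\log(n+1)$. Since $p>5$, Theorem 2.1(a) applies in both cases, and Lemma 3.4 gives the result.

(b) Put $d_n=n\varepsilon_n$. If its index exceeds $1/2$, replace it by $n^{1/2}$. By (2.2), the index satisfies $\lambda\ge(1-3\nu)/2$. For $\nu<1/5$ this exceeds both $\nu$ and $(1-\nu)/4$. Apply Theorem 2.1(a) and Lemma 3.4, noting that $\log n=o(b_nd_n)$.

(c) Put $d_n=n\varepsilon_n$, whose index is now at most $(1-3\nu)/2$. If the index is smaller, replace $d_n$ by the eventually larger sequence $n^{(1-3\nu)/2}$, for which the series still diverges. Let $\Omega_0$ be the event that $\Delta_n\le C_0d_n/n$ for all large $n$, and use the family (II). With $F_n=nb_n^{1-a}f_n(x)$ we have
$$\sum_{j\in I_m}g_j(X_j)=h_m^a(F_{n_{m+1}}-F_{n_m}),$$
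and likewise for the companion. The centerings in $Z_m$ and $Z_m'$ coincide. Hence, eventually on $\Omega_0$,
$$|Z_m-Z_m'|\le\frac{Ch_md_{n_m}}{\sqrt{R_mh_m}}\le\frac{Ch_m}{\sqrt\Theta}=:\Xi_m.$$
Thus (3.3) holds and $P(\Omega_0)=0$. Since $C_0$ is arbitrary, (c) follows. □

*Proof of Corollary 2.1.* For the two rates in question, the terms of the series (2.2) are $b_n^5$ and $n^{-1}(\log n)^{-2s}$, respectively. Apply Theorem 2.2. □

*Proof of Theorem 2.3.* Choose $\theta>1/\tau$ with $\lambda>\max\{\theta,(1-3\nu)/2+2\theta\}$. Take $v_j=j^{2\theta}b_j/d_j$, which is a constant times a negative power of $j$. Lemma 3.2 and Lemma 3.1(b) with $L=\lceil j^\theta\rceil$ give, for every $p>4$,
$$\mathcal E_j\le Cj^{4\theta-3\nu-2\lambda}+C\big(j^{\theta-\lambda}\log^2j\big)^p+Cj^{-\theta\tau}\log j.$$
This is summable when $p$ is large. The same bound holds for an i.i.d. sequence, and we join the couplings as in the proof of Theorem 2.1(a).

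If $\nu>(1+4/\tau)/5$, then $\nu$ exceeds both $1/\tau$ and $(1-3\nu)/2+2/\tau$. We may therefore choose $\lambda<\nu$ and apply Lemma 3.4. □

## 4. Appendix

We use three known results.

**Lemma 4.1** ([7, Theorem 2.11], with Minkowski's inequality). *If $\chi_i$ are martingale differences for a filtration $\{\mathcal A_i\}$ and $p\ge2$, then*
$$E\max_{k\le r}\Big|\sum_{i\le k}\chi_i\Big|^p\le C_p\Big\{\Big(\sum_{i\le r}\|E(\chi_i^2\mid\mathcal A_{i-1})\|_{p/2}\Big)^{p/2}+\sum_{i\le r}E|\chi_i|^p\Big\}.$$

**Lemma 4.2** ([7, Corollary A.2]). *If $V$ is a function of $\{X_j:j\le s\}$, $V'$ is a function of $\{X_j:j\ge s+k\}$ and $r>2$, then $|\mathrm{Cov}(V,V')|\le8\|V\|_r\|V'\|_r\,\alpha(k)^{1-2/r}$.*

**Lemma 4.3** (Goldstein [4]). *If the laws of two random sequences with values in a Polish space agree on the tail $\sigma$-field, then the sequences can be coupled so that almost surely they differ in only finitely many terms.*

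*Proof of Lemma 3.1.* Since $\nu<1$,
$$\sum_{j-r<i\le j}b_i\le Crb_j,\qquad1\le r\le j.\tag{4.1}$$
For any variables $V_1,\dots,V_j$, splitting the range of $r$ at the points $2^l\delta/w$ and using Markov's inequality gives
$$P\Big(|V_r|\ge\frac{\delta+wr}4\ \text{for some }r\Big)\le C\sum_{l\ge0}(2^l\delta)^{-p}\,E\max_{r\le\min(j,\,2^l\delta/w)}|V_r|^p.\tag{4.2}$$
Fix $y\in B_j$ and omit it from the notation. Then $y\in B_i$ for all $i\le j$, and
$$A_i-A_{i-1}=(\sigma_i-1)q_i+(q_i-1).\tag{4.3}$$
By (3.1), the terms $(\sigma_i-1)q_i$ are bounded martingale differences with conditional variances at most $Cb_i$. The terms $q_i-1$ depend only on $\{\xi_i\}$, so we may study them on the original probability space.

(a) Put
$$H_i=\sum_{k\ge1}\{E(\rho_{i+k}\mid\mathcal G_i)-1\},\qquad\chi_i=H_i-E(H_i\mid\mathcal G_{i-1}).$$
Then $|H_i|\le E(\Lambda_i\mid\mathcal G_i)$, so $E|H_i|^p\le C$. Also $H_{i-1}=q_i-1+E(H_i\mid\mathcal G_{i-1})$, that is,
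$$q_i-1=\chi_i+H_{i-1}-H_i.\tag{4.4}$$

On the event $\{\xi_i=*\}$, the variable $H_i$ equals a $\mathcal G_{i-1}$-measurable variable $H_i^*$. This event has conditional probability at least $1/2$, so $E|H_i^*|^p\le2E|H_i|^p$. The difference $J_i=H_i-H_i^*$ vanishes off the $\mathcal G_i$-measurable event $\{X_i\in B_i\}$. By Jensen's inequality and (A2),
$$E|J_i|^p\le CE[\Lambda_i^p1(X_i\in B_i)]+CE[\pi_i|H_i^*|^p]\le Cb_i.$$
Since $\chi_i=J_i-E(J_i\mid\mathcal G_{i-1})$, we get $E|\chi_i|^p\le Cb_i$. Hölder's inequality gives
$$E(\chi_i^2\mid\mathcal G_{i-1})\le\pi_i^{1-2/p}\,E(|J_i|^p\mid\mathcal G_{i-1})^{2/p},$$
so $\|E(\chi_i^2\mid\mathcal G_{i-1})\|_{p/2}\le Cb_i$.

By (4.3) and (4.4), $A_j-A_{j-r}$ is the sum of four terms: $H_{j-r}$, $-H_j$ and two martingale sums over $j-r<i\le j$. Let $V_r$ be either martingale sum. A maximum of backward partial sums is at most twice the maximum of the forward ones. So Lemma 4.1 and (4.1) give
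$$E\max_{s\le r}|V_s|^p\le C\{(rb_j)^{p/2}+rb_j\}.$$
The right side of (4.2) is then at most $C\{(b_j/(w\delta))^{p/2}+\delta^{1-p}/w\}$. The other two terms contribute at most
$$\sum_{r=0}^jP\Big(|H_{j-r}|\ge\frac{\delta+wr}4\Big)\le C\sum_{r\ge0}(\delta+wr)^{-p}\le\frac{C\delta^{1-p}}w.$$
Integration over $y\in B_j$ proves (a).

(b) Write
$$q_i-1=\sum_{k=1}^{L-1}\{E(\rho_i\mid\mathcal G_{i-k})-E(\rho_i\mid\mathcal G_{i-k-1})\}+e_i,\qquad e_i=E(\rho_i\mid\mathcal G_{i-L})-1.$$
Given $\mathcal G_{s-1}$, a $\mathcal G_s$-measurable variable is constant on $\{\xi_s=*\}$. If it takes values in $[0,\kappa]$, its conditional variance is therefore at most $\kappa^2\pi_s$. For fixed $k$, the terms in braces are thus bounded martingale differences with conditional variances at most $Cb_{i-k}$. They vanish for $i\le k$.

Let $V_r=A_j-A_{j-r}-\sum_{j-r<i\le j}e_i$. This is a sum of $L$ martingale sums. By Lemma 4.1, (4.1) and $L\le j/2$,
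$$E\max_{s\le r}|V_s|^p\le CL^p\{(rb_j)^{p/2}+1\}.$$
Inserting this in (4.2) and integrating over $B_j$ gives the first term in (b).

Finally, $E\int_U|e_i|\,d\mu\le2\beta(L)$. If $\sum_{j-r<i\le j}|e_i|\ge wr/2$ for some $r$, then
$$\sum_{i\le j}\frac{|e_i|}{j-i+1}\ge \frac w2.$$
Markov's inequality and integration over $y$ give the second term. □

*Proof of Lemma 3.2.* Write $d=d_j$ and $v=v_j$, and let $k^*$ be the largest $k$ with $ve^k\le1/2$. For large $j$ we have $1\le k^*=O(\log j)$, and hence $d/(4k^2)\ge1$ for $k\le k^*$.

If $|D_{j-1}|<(1-1/k)d$, then $|u_j|\le ve^k$. In all cases $|u_j|\le1/2\le ve^{k^*+1}$. Therefore
$$u_j^2\le Cv^2+C\sum_{k=1}^{k^*}(ve^k)^2\,1\Big(|D_{j-1}|\ge\Big(1-\frac1{k+1}\Big)d\Big).\tag{4.5}$$

Fix $k\le k^*$, put $w=ve^k$, and suppose that $D_{j-1}\ge(1-1/(k+1))d$. Let $s<j-1$ be the last time at which $D_s\le(1-1/k)d$; it exists because $D_0=0$. For $s+2\le i\le j-1$ we have $D_{i-1}>(1-1/k)d_i$ and $v_i\ge v$, so $u_i\ge w$. Also $u_{s+1}\ge-1/2\ge w-1$. With $r=j-1-s$,
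$$A_{j-1}-A_s=D_{j-1}-D_s+\sum_{i=s+1}^{j-1}u_i\ \ge\ \frac d{k(k+1)}-1+wr\ \ge\ \frac d{4k^2}+wr.$$
Negative values of $D_{j-1}$ are treated symmetrically. Take expectations in (4.5) and integrate over $B_j\subset B_{j-1}$. □

*Proof of Lemma 3.3.* Let
$$N_j=\{y\in B_j:|D_{j-1}(y)|\ge d_j\}.$$
This set is $\mathcal H_{j-1}$-measurable, and $|u_j|=1/2$ on it. Hence
$$\sum_jE\mu(N_j)\le4\sum_j\mathcal E_j<\infty.\tag{4.6}$$
By (3.2), for large $j$,
$$d_j/2\le S_{j-1}(y)-T_{j-1}(y)\le3d_j,\qquad y\in B_j\setminus N_j.\tag{4.7}$$
Let $\zeta_j$ be the set of marks $y\in B_j$ of those points $(t,y)$ of $\eta$ for which
$$\max\{S_{j-1}(y),T_{j-1}(y)\}<t\le S_j(y).\tag{4.8}$$

*Step 1.* We couple $\{\zeta_j\}$ with $\{\Pi_j\}$ so that they eventually coincide.

Condition on $\mathcal H_{j-1}$. This fixes the curves $S_0,\dots,S_j$ and $T_0,\dots,T_{j-1}$, and all points on or below $T_{j-1}$. The sets $\zeta_1,\dots,\zeta_{j-1}$ then depend only on the points in $\{T_{j-1}<t\le S_{j-1}\}$. The region (4.8) is disjoint from this one and also lies above $T_{j-1}$. By (P), given $\mathcal H_{j-1}$ and $\zeta_1,\dots,\zeta_{j-1}$, the process $\zeta_j$ is Poisson on $B_j$ with intensity $\ell_j\mu$, where
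$$\ell_j=(S_j-\max\{S_{j-1},T_{j-1}\})^+\le C.$$
The relative entropy of this Poisson law with respect to the law of $\Pi_j$ is
$$\int_{B_j}(\ell_j\log\ell_j-\ell_j+1)\,d\mu\le\int_{B_j}(\ell_j-1)^2\,d\mu.$$

For large $j$, (4.7) gives $\ell_j-1=u_j+2(d_j-d_{j-1})$ on $B_j\setminus N_j$. On $N_j$ we have $|\ell_j-1|\le C|u_j|$. By the chain rule and the convexity of relative entropy, the relative entropy of $(\zeta_1,\dots,\zeta_n)$ with respect to $(\Pi_1,\dots,\Pi_n)$ is at most
$$C+C\sum_{j\ge1}\big(\mathcal E_j+b_jd_j^2/j^2\big)$$
for every $n$. This is finite because $2\lambda<1+\nu$.

The likelihood ratios therefore form a uniformly integrable martingale, and the law of $\{\zeta_j\}$ is absolutely continuous with respect to that of $\{\Pi_j\}$. By Kolmogorov's zero-one law, the two laws agree on the tail $\sigma$-field. Lemma 4.3 gives the required coupling. It remains to prove (i) and (ii) for $\xi_j$ and $\zeta_j$.

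*Step 2.* We prove (i). We have $P(\xi_j\in N_j)\le\kappa E\mu(N_j)$. By (4.6), almost surely $\xi_j\notin N_j$ for large $j$. Suppose that $\xi_j=y\in B_j\setminus N_j$. The point hit at step $j$ has height $t=T_j(y)$, and
$$T_{j-1}(y)<t\le T_{j-1}(y)+2\kappa.$$
For large $j$, (4.7) gives $S_{j-1}(y)-3d_j<t\le S_{j-1}(y)$. Hence $S_{i-1}(y)<t\le S_i(y)$ for some $i\le j-1$, and (3.2) gives $j-1-i\le6d_j$. Moreover $t>T_{i-1}(y)$ and $y\in B_i$. Thus $y\in\zeta_i$.

*Step 3.* We prove (ii). For large $i$ put $j=j(i)=i+\lceil8d_i\rceil$, so that $j\le2i$. Consider the region
$$\{(t,y):y\in N_j,\ t>T_{j-1}(y),\ S_{i-1}(y)<t\le S_i(y)\}.$$
It is $\mathcal H_{j-1}$-measurable, lies above $T_{j-1}$, and has measure at most $C\mu(N_j)$. By (P), it contains a point of $\eta$ with probability at most $CE\mu(N_j)$. The map $i\mapsto j(i)$ is injective. So by (4.6), almost surely the region contains no point for large $i$.

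Now let $y\in\zeta_i\cap B_{2i}$ come from the point $(t,y)$. If $y\in N_j$, the preceding paragraph gives $t\le T_{j-1}(y)$. If $y\notin N_j$, then (4.7) and (3.2) give, for large $i$,
$$T_{j-1}(y)\ge S_i(y)+\tfrac12(j-1-i)-3d_j\ge S_i(y)\ge t.$$
In both cases $T_{i-1}(y)<t\le T_{j-1}(y)$. The point was therefore hit at one of the steps $i,\dots,j-1$, which proves (ii).

Finally, generate $\{X_j\}$ from its conditional law given $\{\xi_j\}$. □

*Proof of Lemma 3.4.* Put $k_j(y)=b_j^{-a}K((x-y)/b_j)$, so that
$$nb_n\Delta_n=b_n^a\Big|\sum_{j\le n}k_j(X_j)-\sum_{i\le n}k_i(Y_i)\Big|.$$
Call $(i,j)$ a pair if $Y_i=X_j\in U$ and $|i-j|\le2C_0d_i$. Almost surely each $i$ and each $j$ belongs to at most one pair. With finitely many exceptions, every $j$ with $X_j\in W_j$ and every $i$ with $Y_i\in W_i$ belongs to a pair.

A pair with $i,j\le n$ contributes at most $\omega_i(Y_i)$ to the difference of the sums, where
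$$\omega_i(y)=\max_{j\ge1:\ |j-i|\le2C_0d_i}|k_j(y)-k_i(y)|.$$
It contributes nothing to $M_n$. A pair with exactly one index at most $n$ contributes at most $Cb_n^{-a}$ to the difference and at most $1$ to $M_n$. For large $n$, it contributes only if $i$ is counted in
$$Q_n'=\#\{i:|i-n|\le3C_0d_n,\ Y_i\in B_n\}.$$
Hence, almost surely,
$$M_n+nb_n\Delta_n\le O(1)+CQ_n'+b_n^a\sum_{i\le n}\omega_i(Y_i).\tag{4.9}$$

In the definition of $\omega_i$ we have $b_j/b_i=1+O(d_i/i)$. Since $K$ has bounded variation, $\int\sup_{|h|\le\epsilon}|K(t+h)-K(t)|\,dt\le C\epsilon$. It follows that
$$b_i^a\omega_i\le C,\qquad E[b_i^a\omega_i(Y_i)]\le Cb_id_i/i\quad\text{for large } i.$$
Also, $Q_n'$ is binomial with mean at most $Cb_nd_n$.

If $\lambda<\nu$, then $\sum_ib_i^a\omega_i(Y_i)$ has finite mean, so the last term of (4.9) is almost surely bounded. Moreover $P(Q_n'\ge k)\le(Cb_nd_n)^k$ is summable in $n$ for an integer $k>1/(\nu-\lambda)$. Thus $Q_n'$ is almost surely bounded.

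If $\lambda\ge\nu$, each of the last two terms of (4.9) is a sum of independent, nonnegative, uniformly bounded variables. Each has mean $O(b_nd_n)$; for the last term this uses that $b_i^{1-a}d_i$ has positive index. Bernstein's inequality and the Borel–Cantelli lemma give the bound $O(b_nd_n+\log n)$. □

*Proof of Lemma 3.5.* Let $\lambda$ be the index of $d_n$. Divergence of the series forces $2\lambda\le1-3\nu$, so $d_n^2/b_n$ has index at most $1-2\nu$. Hence $R_m=o(n_m)$ and $R_mh_m\sim\Theta d_{n_m}^2\to\infty$. Also
$$\sum_{n\in I_m}b_n^3/d_n^2\sim h_m^2/\Theta,$$
so $\sum h_m^2=\infty$. The functions $g_j$, $j\in I_m$, are uniformly bounded, and for large $m$ they vanish outside $[x-2ch_m,x+2ch_m]$. This gives the bound on $E(Z_m')^2$.

*Step 1.* We compare the means. For large $m$,
$$EZ_m^2-E(Z_m')^2=\frac2{R_mh_m}\sum_{k\ge1}\ \sum_{i:\ i,\,i+k\in I_m}\iint g_i(y)g_{i+k}(z)\gamma_k(y,z)\,dy\,dz.$$
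The double integral is bounded by $Ch_m^2\sup_{U^2}|\gamma_k|$. For fixed $k$ it equals $h_m^2(\gamma_k(x,x)+o(1))$, uniformly in $i$. Since $R_m\to\infty$, dominated convergence gives
$$EZ_m^2-E(Z_m')^2=(2\gamma+o(1))h_m.\tag{4.10}$$

*Step 2.* We show that $\sup_m\|Z_m\|_p<\infty$. For large $m$, write
$$\sqrt{R_mh_m}\,Z_m=\sum_{j\in I_m}\{g_j(X_j)-E(g_j(X_j)\mid\mathcal F_{j-1})\}+\int\sum_{j\in I_m}g_j(y)(\rho_j(y)-1)\,\mu(dy).$$
By (A1) and Lemma 4.1, the first sum has $L^p$ norm at most $C\sqrt{R_mh_m}$.

The decomposition (4.4) also holds with $\mathcal F_i$ and $\rho_i$ in place of $\mathcal G_i$ and $q_i$, and its terms are bounded in $L^p$ by (A2). Hence
$$\Big\|\sum_{s<j\le s+r}(\rho_j(y)-1)\Big\|_p\le C\sqrt r.$$
For each $y$, the sequence $j\mapsto g_j(y)$ has total variation at most $C$ on $I_m$. Summation by parts and Minkowski's inequality bound the $L^p$ norm of the integral by $Ch_m\sqrt{R_m}$. This proves the claim.

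*Step 3.* By Lemma 4.2 with $r=p/2$, for $m\ne m'$,
$$|\mathrm{Cov}(Z_m^2,Z_{m'}^2)|\le C\alpha(|m-m'|)^{1-4/p}.$$
This is summable in $|m-m'|$, since $\tau(1-4/p)>6/5$. Therefore
$$\mathrm{Var}\Big(\sum_{m\le l}h_mZ_m^2\Big)\le C\sum_{m\le l}h_m^2.$$
The same bound holds for $Z_m'$. Each bound involves the law of only one of the two sequences, so both hold under every coupling. Since $\sum h_m^2=\infty$, Chebyshev's inequality and (4.10) complete the proof. □
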